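# Online Weakly Submodular Maximization: Lower Bounds via Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Zheng maximize a monotone submodular function online, with replacement and a cardinality constraint $k$, using one oracle per element. They ask for an extension to weakly submodular functions. We study the limits of such an extension through a standard objective: variance reduction in a Gaussian model of arbitrary dimension with signal-to-noise ratio at most $\kappa$. Let $\lambda=\kappa k$. We prove that no randomized algorithm with a bounded buffer beats the ratio

$$\left(\frac{\sqrt{9+\lambda}-\sqrt{1+\lambda}}{2}\right)^2$$

by more than a factor $1+O(k^{-2})$. For every fixed $\lambda>0$ and $k\to\infty$, this is the exact optimum for buffered algorithms that see the measurement vectors, and online algorithms are strictly worse. When $\lambda\to\infty$ with $\kappa$ bounded, a deterministic online algorithm with one oracle per element attains the optimal ratio $(4+o(1))/\lambda$. With other parameters, the same algorithm is optimal up to an absolute constant for general monotone $\gamma$-weakly submodular functions with known $\gamma$. The ratio there is $\Theta(\gamma/(\gamma+(1-\gamma)k))$ for $k\ge2$.

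## 1 Introduction

Many learning systems must maintain $k$ representatives of a stream. Each arriving element is either discarded for good or accepted, possibly in place of an earlier one. For monotone submodular objectives, the ONLINEADAPTIVE algorithm [Yang and Zheng, 2024] does this with $O(k)$ memory and one oracle per element, and its competitive ratio tends to 0.3178. Its authors propose weakly submodular functions as the next step.

Their application to kernel prototype selection supplies a natural test case. The objective there, $\frac12\log\det(I+\kappa M_S)$ for a kernel matrix $M_S$ with unit diagonal, is the information gained about a Gaussian process from observations with signal-to-noise ratio $\kappa$. A user interested in prediction error would instead maximize the *variance reduction* in the same model. This function is only weakly submodular: a measurement can become more useful later, because it helps cancel a nuisance component of another measurement.

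**Our contributions.** Let $\lambda=\kappa k$ and

$$\rho=\rho(\lambda)=\left(\frac{\sqrt{1+\lambda}+\sqrt{9+\lambda}}{4}\right)^2 ,$$

so that $1/\rho$ is the ratio in the abstract. The dimension and the kernel are unrestricted, and the algorithms know $\kappa$ or $\gamma$.

- For variance reduction and $k\ge2$, no algorithm with a bounded buffer has ratio above $1/((1-k^{-2})\rho)$, even with randomization and unlimited computation (Theorem 1). For $\kappa=1$, this is below 0.275 at $k=10$ and below 0.073 at $k=50$.
- For fixed $\lambda$ and $k\to\infty$, the bound is exact. An algorithm that sees the measurement vectors comes within a factor $1-O(\epsilon)$ of it with a buffer of $O_{\lambda,\epsilon}(k)$ elements (Theorem 4). No fixed multiple of $k$ attains it, so caching provably helps (Theorem 2).
- For bounded $\kappa$ and $\lambda\to\infty$, our online algorithm ONLINERELAY matches the bound, including the leading constant, with one oracle per element (Theorem 3).
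- For general monotone $\gamma$-weakly submodular functions and $k\ge2$, ONLINERELAY is optimal up to an absolute constant. A constant ratio is possible exactly when $(1-\gamma)/\gamma=O(1/k)$ (Corollary 2).

## 2 Related Work

Buchbinder *et al.* [2015] studied online submodular maximization with replacement. They gave a $1/4$-competitive algorithm and a $1/2$ barrier for deterministic algorithms. The ratio 0.3178 is due to Chan *et al.* [2018], and Yang and Zheng [2024] obtain it with $O(k)$ memory. When elements may be cached, the optimal ratio is $1/2$ [Badanidiyuru *et al.*, 2014; Feldman *et al.*, 2020].

The submodularity ratio was introduced by Das and Kempe [2011]. Harshaw *et al.* [2019] and Thiery and Ward [2022] use it for offline Bayesian A-optimal design, which is a variance reduction problem.

The closest work is that of Elenberg *et al.* [2017]. They obtain a constant ratio for random arrival order, and rule one out for adversarial order using a purpose-built $1/2$-weakly submodular function. Their example does not address $\gamma>1/2$ or variance reduction. We borrow their idea of hiding early elements whose value is revealed by later ones. We know of no published tight bound for variance reduction in adversarial order.

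Our algorithms also use known ingredients. Thresholds proportional to the current value, with bulk deletion of old elements, appear in QUICKSTREAM [Kuhnle, 2021]. Parallel geometric thresholds come from SIEVE-STREAMING and its refinement [Badanidiyuru *et al.*, 2014; Kazemi *et al.*, 2019]. Charging the movement of a minimizer to the growth of the objective, and hiding one direction among many, are familiar from streaming enclosing balls [Agarwal and Sharathkumar, 2010].

## 3 Preliminaries

All set functions are monotone with $f(\varnothing)=0$. Write $\Delta_f(T|L)=f(L\cup T)-f(L)$. At timestamp $t$, let $S_t$ be the algorithm's solution and $\mathrm{OPT}$ the largest value of at most $k$ arrived elements. An algorithm is $c$-competitive if $\mathbb E f(S_t)\ge c\,\mathrm{OPT}$ for every fixed stream and every $t$.

**Definition 1.** *An algorithm has buffer $s$ if it retains at most $s$ elements between arrivals, never recovers a discarded element, and chooses $S_t$, with $|S_t|\le k$, from the retained elements. It is online if $s=k$. A buffer is bounded if $s$ does not depend on the instance.*

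In our lower bounds, the algorithm may remember everything about discarded elements. It only loses the right to select them.

**Definition 2.** *A function $f$ is $\gamma$-weakly submodular if $\gamma\,\Delta_f(T|L)\le\sum_{e\in T}\Delta_f(e|L)$ for all $L,T$.*

**Definition 3.** *Let $W$ be a real matrix with $d$ rows, and let each element $e$ have a vector $a_e\in\mathbb R^d$ with $\|a_e\|^2\le\kappa$, where $\kappa>0$. The variance reduction function is*

$$f(S)=\operatorname{tr}\Big[W^\top\Big(I-\big(I+\textstyle\sum_{e\in S}a_ea_e^\top\big)^{-1}\Big)W\Big].$$

This is the decrease in the total variance of $W^\top\theta$, for $\theta\sim N(0,I)$, after observing $\langle a_e,\theta\rangle$ plus independent standard Gaussian noise for each $e\in S$.

The constant $\rho>1$ satisfies

$$(\rho-1)(4\rho-1)=\lambda\rho,\qquad 1+\lambda/4\le\rho\le(5+\lambda)/4. \tag{1}$$

For a matrix $z$ of the same shape as $W$, define the *residual* $r_e(z)=\|(W-z)^\top a_e\|$. It is nonnegative, convex and $\sqrt\kappa$-Lipschitz in the Frobenius norm. Completing the square gives

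$$f(S)=\min_z\Phi_S(z),\qquad \Phi_S(z)=\|z\|^2+\sum_{e\in S}r_e(z)^2. \tag{2}$$

Let $z_S$ denote the minimizer, so $\|z_S\|^2\le f(S)$. We repeatedly use strong convexity: if $\Phi-\|\cdot\|^2$ is convex and $z^*$ minimizes $\Phi$, then

$$\Phi(z)\ge\Phi(z^*)+\|z-z^*\|^2 . \tag{3}$$

The last assertion of the next lemma is essentially the bound of Harshaw *et al.* [2019].

**Lemma 1.** *For variance reduction and $e\notin L$,*

$$r_e(z_{L\cup\{e\}})^2\le\Delta_f(e|L),\qquad r_e(z_L)^2\le(1+\kappa)\Delta_f(e|L).$$

*Moreover, $f$ is $\frac1{1+\kappa}$-weakly submodular.*

*Proof.* Put $z=z_{L\cup\{e\}}$ and $x=\|z-z_L\|$. By (3), $\Delta_f(e|L)\ge x^2+r_e(z)^2$. Also $r_e(z_L)^2\le(r_e(z)+\sqrt\kappa x)^2\le(1+\kappa)(r_e(z)^2+x^2)$. This gives both inequalities. Finally, evaluating $\Phi_{L\cup T}$ at $z_L$ gives $\Delta_f(T|L)\le\sum_{e\in T\setminus L}r_e(z_L)^2$. □

**Lemma 2.** *For variance reduction and $L\subseteq S$, we have $\|z_L-z_S/2\|^2\le f(S)/4$.*

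*Proof.* Consider the closed convex set of pairs $(z,y)$ with $y\in\mathbb R^S$ and $y_e\ge r_e(z)$ for all $e\in L$. Its minimum-norm point $p_L$ has first component $z_L$ and squared norm $f(L)$. The analogous point $p_S$ belongs to this set, so $\langle p_L,p_S-p_L\rangle\ge0$. Equivalently, $\|p_L-p_S/2\|^2\le\|p_S\|^2/4$. Now project onto the first component. □

## 4 The Hard Instances

We describe an element by a pair $(b_e,u_e)$, where $b_e>0$ and $u_e$ is a unit vector, and work with

$$f(S)=\min_y\ \frac{\|y\|^2}{\kappa}+\sum_{e\in S}\big(b_e+\langle u_e,y\rangle\big)^2. \tag{4}$$

In this section, the residual of $e$ at $y$ means $b_e+\langle u_e,y\rangle$.

Such functions are limits of variance reduction functions with one target. Take a unit vector $w_0$ orthogonal to all $u_e$, and set

$$W=Mw_0,\qquad a_e=\frac{b_e}{M}w_0-\sqrt{\kappa-b_e^2/M^2}\;u_e.$$

Then $\|a_e\|^2=\kappa$, and (2) equals $b_S^\top(I+\Gamma_S)^{-1}b_S$, where $\Gamma_S$ is the Gram matrix of the $a_e$ with $e\in S$. As $M\to\infty$, this converges to (4). Each construction below involves finitely many instances, and $a_e$ reveals nothing beyond $(b_e,u_e)$. It therefore suffices to prove the bounds for (4).

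Let $\ell$ be an integer nearest to $2\rho k/(4\rho-1)$, so $\ell\le\min\{k,2k/3+1/2\}$. Put

$$A=k\big(1+4(\rho-1)^2/\lambda\big).$$

The *partner* of $(b,u)$ is the element $((2\rho-1)b,-u)$.

**Lemma 3.** *(a) A set of $k-\ell$ copies of $(b,u)$ and $\ell$ copies of its partner has value at least $(1-k^{-2})\rho Ab^2$.*

*(b) At $y=2(\rho-1)bu$, the partner has residual $b$, and $\|y\|^2/\kappa=(A-k)b^2$.*

*Proof.* Part (b) follows by substitution. For (a), scale so that $b=1$. The minimizer in (4) is a multiple of $u$, so the value is the minimum of

$$Q(x)=kx^2/\lambda+(k-\ell)(1+x)^2+\ell(2\rho-1-x)^2.$$

By (1),

$$Q(\rho-1)=k\Big(\frac{(\rho-1)^2}{\lambda}+\rho^2\Big)=\rho A,\qquad \frac{|Q'(\rho-1)|}{2}=2\rho\,\Big|\frac{2\rho k}{4\rho-1}-\ell\Big|\le\rho .$$

The leading coefficient of $Q$ is at least $k$, so $\min Q\ge\rho A-\rho^2/k$. The claim follows from $\rho A\ge k\rho^2$. □

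**Theorem 1.** *Let $k\ge2$ and $\kappa>0$. Every randomized algorithm for variance reduction with a bounded buffer has competitive ratio at most $1/((1-k^{-2})\rho)$. This holds even if it sees $W$ and the vectors of all arrived elements.*

*Proof.* Let the buffer be $s$, and let $w_1,\dots,w_N$ be orthonormal. Present $k$ copies of $(1,w_i)$ for each $i$. Then choose $i^*$ uniformly and present $\ell$ copies of the partner of $(1,w_{i^*})$. By Lemma 3(a), $\mathrm{OPT}\ge(1-k^{-2})\rho A$.

With probability at least $1-s/N$, no copy of $(1,w_{i^*})$ is retained when the partners begin to arrive. In that event, every element still available has residual 1 at $y=2(\rho-1)w_{i^*}$. Thus the final solution $S$ has value at most $(A-k)+k=A$. Hence

$$\mathbb E\big[f(S)/\mathrm{OPT}\big]\le\frac1{(1-k^{-2})\rho}+\frac sN .$$

Let $N\to\infty$. □

To reach the value $A$ above, an algorithm must fill roughly a third or more of its solution with early elements. We next arrange for different continuations to require different early elements.

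**Theorem 2.** *For every $\lambda>0$ and integer $\beta\ge1$, there is $\nu>0$ with the following property. For all $k\ge12$ and $\kappa=\lambda/k$, every randomized algorithm for variance reduction with buffer $\beta k$ has competitive ratio at most $(1-\nu)/((1-k^{-2})\rho)$.*

*Proof.* Put $K=4\beta$. Let $\delta>0$ be small, and set $\eta=(\rho-1)\delta/K$. Constants in $O(\cdot)$ depend only on $\lambda$ and $\beta$.

Take orthonormal vectors $w_{j,i}$ for $j\in[K]$ and $i\in[N]$. Choose $i_1,\dots,i_K\in[N]$ and $J\in[K]$ uniformly and independently. Define

$$b_j=1+j\eta,\qquad u_{j,i}=\sqrt{1-(j-1)\delta^2}\;w_{j,i}-\delta\sum_{h<j}w_{h,i_h}.$$

Batch $j$ consists of $k$ copies of $(b_j,u_{j,i})$ for each $i$. Call the copies with $i=i_j$ its *keys*. Present batches $1,\dots,K$, followed by $\ell$ copies of the partner of $(b_J,u)$, where $u=u_{J,i_J}$. By Lemma 3(a), $\mathrm{OPT}\ge(1-k^{-2})\rho Ab_J^2$.

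The stream up to the end of batch $j$ is independent of $i_j$. Thus, except with probability at most $K\beta k/N$, no key is retained at the end of its own batch. For a non-key,

$$\langle u_{j,i},u\rangle=\begin{cases}(j-1)\delta^2,&j\le J,\\ -\delta+O(\delta^2),&j>J.\end{cases}$$

Its residual at $y=2(\rho-1)b_Ju$ is therefore

- $b_J+O(\delta^2)$ if $j=J$;
- at most $b_J-\eta+O(\delta^2)$ if $j<J$;
- at most $b_J+K\eta-2(\rho-1)\delta+O(\delta^2)=b_J-K\eta+O(\delta^2)$ if $j>J$.

All these residuals are $1+O(\delta)$. For small $\delta$, their squares are thus at most $(1-\eta)b_J^2$ whenever $j\ne J$.

Let $X$ count the elements of batch $J$ retained at the end of batch $K$. Since $J$ is independent of the execution up to that point, $\mathbb EX\le\beta k/K=k/4$. If no key survives, evaluating (4) at $y$ gives

$$f(S)/b_J^2\le A-\eta(k-\ell-X)+O(\delta^2)k .$$

The right side is positive for small $\delta$, and $\mathbb E[k-\ell-X]\ge k/12-1/2\ge k/24$. Therefore

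$$\mathbb E\big[f(S)/\mathrm{OPT}\big]\le\frac{1-(\eta/24-O(\delta^2))\,k/A}{(1-k^{-2})\rho}+\frac{K\beta k}{N}.$$

The number $k/A$ depends only on $\lambda$. Fix a sufficiently small $\delta$ and let $N\to\infty$. □

## 5 The ONLINERELAY and RESIDUALSIEVE Algorithms

**Replacement condition.** ONLINEADAPTIVE relies on recorded marginal gains remaining valid lower bounds after a deletion. This can fail without submodularity. ONLINERELAY instead keeps a finished block $P$ intact while it builds a new block $C$ from scratch.

**Algorithm 1: ONLINERELAY**

*Input:* block size $m\le\lceil k/2\rceil$ and parameter $\alpha>0$. Initially $P=C=\varnothing$. For each arriving element $v_t$:

1. If $\Delta_f(v_t|C)>\alpha\,(f(P)+f(C))$, add $v_t$ to $C$.
2. If $|C|=m$, set $P\leftarrow C$ and $C\leftarrow\varnothing$.
3. Set $S_t=P\cup C$.

We have $|S_t|\le2m-1\le k$. Since $f(P)$ and $f(C)$ are recorded, the only oracle call is for the feasible set $C\cup\{v_t\}$. Deletions may be delayed until a slot is needed, so one replacement per arrival suffices.

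**The buffered algorithm.** RESIDUALSIEVE is specific to variance reduction and uses $W$ and the vectors $a_e$. For $\tau\ge0$, let

$$G_\tau(Z)=\min_z\ \|z\|^2+\sum_{e\in Z}\big(r_e(z)^2-\tau\big)_+ .$$

This quantity is nondecreasing in $Z$ and nonincreasing in $\tau$.

**Algorithm 2: RESIDUALSIEVE**

*Input:* $\epsilon\in(0,1/2]$. Each threshold $\tau=(1+\epsilon)^i$, $i\in\mathbb Z$, has a pool $Z_\tau$, initially empty and active. For each arriving element $v_t$:

1. For each active $\tau$, let $z$ attain $G_\tau(Z_\tau)$. Add $v_t$ to $Z_\tau$ if $r_{v_t}(z)^2>(1+\epsilon)^2\tau$.
2. If some active $\tau$ has $G_\tau(Z_\tau)>k\tau/\epsilon$, take the largest such $\tau$. *Freeze* its pool, which remains stored but becomes inactive. Delete all pools with smaller thresholds.
3. Let $Z$ be the union of the remaining pools. Let $S_t$ be a best subset of $Z$ of size $\min\{k,|Z|\}$.

Pools with $\tau\ge\max_e r_e(0)^2$ are empty and need no storage. The others can be scanned downward until the first overflow. We bound the buffer of this algorithm but make no claim about its running time.

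## 6 Theoretical Analysis

### 6.1 ONLINERELAY for Variance Reduction

Let $B_1,\dots,B_J$ be the blocks finished by timestamp $t$, and put $F_j=f(B_j)$ and $F_0=0$. Every acceptance multiplies $f(P)+f(C)$ by at least $1+\alpha$. Hence

$$F_j\ge qF_{j-1},\qquad q=(1+\alpha)^m-1. \tag{5}$$

**Theorem 3.** *For variance reduction, Algorithm 1 with $m=\lceil k/2\rceil$ and $\alpha=(\lambda+3)^{1/m}-1$ satisfies*

$$\mathrm{OPT}\le\Big[\tfrac14+\Big(\tfrac{\sqrt\lambda}{2}+1+\sqrt{3+2\alpha k(1+\kappa)}\Big)^2\Big]f(S_t).$$

*For bounded $\kappa$ and $\lambda\to\infty$, the factor is $\lambda/4+O(\sqrt{\lambda\log\lambda})$.*

*Proof.* Here $q=\lambda+2$. Put $F=f(S_t)$ and $z=z_{S_t}/2$. By (5) and monotonicity, $f(P)$ and $f(C)$ have never exceeded $F$. Let $O$ be an optimal set. For $o\in O$, let $C_o$ be the set $C$ just after Step 1 processed $o$.

If $C_o\subseteq S_t$, Lemma 2 gives $\|z-z_{C_o}\|\le\sqrt F/2$. Otherwise $C_o\subseteq B_j$ for some $j<J$, so $\|z_{C_o}\|^2\le F/q$. Since $\|z\|\le\sqrt F/2$, in both cases

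$$\|z-z_{C_o}\|\le\sqrt F\,(1/2+q^{-1/2}).$$

If $o$ was rejected, Lemma 1 gives $r_o(z_{C_o})^2\le2\alpha(1+\kappa)F$. If it was accepted, the same lemma bounds $r_o(z_{C_o})^2$ by its marginal gain on arrival. The gains of all accepted elements sum to $f(C)+\sum_jF_j\le3F$, because $q\ge2$.

The Lipschitz property and Minkowski's inequality now yield

$$\Big(\sum_{o\in O}r_o(z)^2\Big)^{1/2}\le\sqrt F\Big(\sqrt{3+2\alpha k(1+\kappa)}+\sqrt\lambda\,(1/2+q^{-1/2})\Big).$$

The stated inequality follows from $f(O)\le\Phi_O(z)$ and $\lambda\le q$. Finally, $\ln(\lambda+3)/m\le2(\kappa+2)$, so $\alpha k=O(\log(\lambda+3))$ for bounded $\kappa$. □

### 6.2 The Exact Ratio with a Buffer

The main step is that every active pool bounds the optimum with exactly the factor $\rho$.

**Lemma 4.** *Every active pool satisfies $\mathrm{OPT}\le\rho\,\big(G_\tau(Z_\tau)+(1+\epsilon)^2k\tau\big)$.*

*Proof.* List the pool as $e_1,\dots,e_T$ in order of insertion. Let $z_j$ attain $G_j=G_\tau(\{e_1,\dots,e_j\})$, so $z_0=0$ and $G_0=0$. Define

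$$g_i=\min_{i\le j\le T}\big(r_{e_i}(z_j)^2-\tau\big)_+,\qquad D_j=G_j-\sum_{i\le j}g_i .$$

For $i<j$, inequality (3) gives $G_j\ge G_i+\|z_j-z_i\|^2+\sum_{i<h\le j}g_h$. That is,

$$\|z_j-z_i\|^2\le D_j-D_i . \tag{6}$$

In particular, $0=D_0\le\dots\le D_T$.

Assign an index $j(o)$ to each element $o$ of an optimal set $O$. If the pool rejected $o$, use the index current at its arrival. If $o=e_i$, use an index attaining $g_i$. Then

$$\sum_{o\in O}r_o(z_{j(o)})^2\le(1+\epsilon)^2k\tau+\sum_{i\le T}g_i. \tag{7}$$

We have $(x+y)^2\le\rho x^2+\frac{\rho}{\rho-1}y^2$ for all $x,y$, and $\frac{\rho\kappa}{\rho-1}=\frac{4\rho-1}{k}$ by (1). Thus (2) and the Lipschitz property give, for every $z$,

$$f(O)\le\rho\sum_{o\in O}r_o(z_{j(o)})^2+\Big[\|z-z_0\|^2+\frac{4\rho-1}{k}\sum_{o\in O}\|z-z_{j(o)}\|^2\Big]. \tag{8}$$

The weights in the bracket sum to at most $4\rho$. Draw independent indices $I,I'$ in proportion to these weights, and choose $z=\mathbb Ez_I$. By (6),

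$$\mathbb E\|z-z_I\|^2=\tfrac12\mathbb E\|z_I-z_{I'}\|^2\le\tfrac12\mathbb E|D_I-D_{I'}|=\int_0^{D_T}\Pr[D_I\le x]\Pr[D_I>x]\,dx\le\frac{D_T}{4}.$$

The bracket is therefore at most $\rho D_T$. Combine this with (7), (8) and $D_T+\sum_ig_i=G_T$. □

Next we relate $G_\tau$ to a feasible solution. For $\kappa\le1/4$, put $c=\big(\frac{1+\kappa}{1-\kappa}\big)^2<3$.

**Lemma 5.** *Let $\kappa\le1/4$, and let $S$ be a best subset of $Z$ of size $\min\{k,|Z|\}$. There is $\tau^*\ge0$ such that*

$$G_{\tau^*}(Z)\le f(S),\qquad G_{\tau^*}(Z)+k\tau^*\le c\,f(S).$$

*Proof.* If $|Z|\le k$, take $\tau^*=0$. Otherwise, let $e\in S$ have the smallest residual $a$ at $z_S$, and let $e'\in Z\setminus S$ have the largest residual $b$. We claim that $b^2\le ca^2$.

Suppose not, so that $b-a>\kappa(a+b)$. Let $S'$ be obtained from $S$ by replacing $e$ with $e'$. For $z$ at distance $x$ from $z_S$, inequality (3) gives

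$$\Phi_{S'}(z)-f(S)\ge x^2+(b-\sqrt\kappa x)_+^2-(a+\sqrt\kappa x)^2 .$$

If $\sqrt\kappa x\le b$, the right side equals

$$x^2+(a+b)(b-a-2\sqrt\kappa x)\ge(a+b)\big(b-a-\kappa(a+b)\big)>0.$$

If $\sqrt\kappa x>b$, it is positive because $a+\sqrt\kappa x<2\sqrt\kappa x\le x$. Hence $f(S')>f(S)$, a contradiction.

Take $\tau^*=ca^2$ and evaluate the objective defining $G_{\tau^*}(Z)$ at $z_S$. Elements outside $S$ contribute zero, which proves the first inequality. The second follows because $\max\{r_v(z_S)^2,\tau^*\}\le c\,r_v(z_S)^2$ for every $v\in S$. □

**Theorem 4.** *For variance reduction with $\kappa\le1/4$, Algorithm 2 has buffer $O(k\epsilon^{-4}\log(\rho/\epsilon))$ and satisfies*

$$\mathrm{OPT}\le(1+\epsilon)^4\Big(\frac{1+\kappa}{1-\kappa}\Big)^2\rho\,f(S_t).$$

*Proof.* If $\mathrm{OPT}=0$, all pools are empty by Lemma 1. Assume $\mathrm{OPT}>0$. After Step 2, every active pool has $G_\tau(Z_\tau)\le k\tau/\epsilon$. Lemma 4 then gives

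$$\tau\ge\frac{\epsilon\,\mathrm{OPT}}{3\rho k}. \tag{9}$$

Hence there is a frozen pool, with threshold $\tau_0$ say, and the active thresholds are exactly those above $\tau_0$.

Apply Lemma 5 to $Z$ and $S_t$, and put $\sigma=\tau^*+\epsilon f(S_t)/k$. If $\tau_0\ge\sigma$, then

$$G_{\tau_0}(Z_{\tau_0})\le G_{\tau^*}(Z)\le f(S_t)\le k\tau_0/\epsilon,$$

contrary to the freezing rule. So $\tau_0<\sigma$, and some active $\tau$ lies in $[\sigma,(1+\epsilon)\sigma]$. Lemmas 4 and 5 give

$$\mathrm{OPT}\le\rho(1+\epsilon)^3\big(G_{\tau^*}(Z)+k\sigma\big)\le\rho(1+\epsilon)^3(c+\epsilon)f(S_t),$$

which implies the stated ratio.

For the buffer, we show that each insertion raises $G_\tau(Z_\tau)$ by at least $\epsilon^2\tau$. If the minimizer moves by at least $\epsilon\sqrt\tau$, this follows from (3). Otherwise, since $\sqrt\kappa\le1/2$, the new element still has residual at least $(1+\epsilon/2)\sqrt\tau$ and contributes at least $\epsilon\tau$.

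Each stored pool thus has at most $k/\epsilon^3+1$ elements. By (9), there are $O(\epsilon^{-1}\log(\rho/\epsilon))$ stored pools with $\tau<3\,\mathrm{OPT}/k$. Every larger threshold exceeds $\tau^*$, so it has $G_\tau(Z_\tau)\le\mathrm{OPT}$ and $|Z_\tau|\le\mathrm{OPT}/(\epsilon^2\tau)$. These sizes sum to $O(k/\epsilon^3)$. □

Theorems 1–4 and (1) give the following.

**Corollary 1.** *For variance reduction:*

*(a) If $\lambda>0$ is fixed and $k\to\infty$, the supremum of the competitive ratios of bounded-buffer algorithms that see the vectors tends to $1/\rho(\lambda)$. For online algorithms, its limit superior is strictly smaller.*

*(b) If $\kappa$ is bounded and $\lambda\to\infty$, the optimal online ratio is $(4+o(1))/\lambda$. A deterministic algorithm with one oracle per element attains it.*

### 6.3 General Weakly Submodular Functions

Now let $f$ be any $\gamma$-weakly submodular function, and put $\kappa=(1-\gamma)/\gamma$.

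**Lemma 6.** *(a) For all $e,L,X$,*

$$\Delta_f(e|L\cup X)\le(1+\kappa)^{|X|}\big(\Delta_f(e|L)+\kappa\Delta_f(X|L)\big).$$

*(b) If $|X|,|Y|\le m$ and $\kappa m\le1/4$, then $f(X\cup Y)\le2(f(X)+f(Y))$.*

*Proof.* Definition 2 with $T=\{e,x\}$ gives $\Delta_f(e|L\cup\{x\})\le(1+\kappa)\Delta_f(e|L)+\kappa\Delta_f(x|L)$. Iterating over $X$ proves (a).

For (b), order $Y$ and apply (a) to each of its elements, with $L$ the set of its predecessors. Summing and using $(1+\kappa)^m\le4/3$ gives $\Delta_f(Y|X)\le\frac43f(Y)+\frac13f(X\cup Y)$. Rearranging proves the claim. □

**Theorem 5.** *Run Algorithm 1 with $m=\alpha=1$ if $\kappa>1/4$. Otherwise use $m=\min\{\lceil k/2\rceil,\lfloor1/(4\kappa)\rfloor\}$ and $\alpha=12/m$, where $1/0=\infty$. Then $\mathrm{OPT}\le O(1+\kappa k)\,f(S_t)$, with an absolute implied constant.*

*Proof.* If $\kappa>1/4$, the algorithm keeps the best singleton, so $\mathrm{OPT}\le(1+\kappa)kf(S_t)\le5\kappa kf(S_t)$.

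Assume $\kappa\le1/4$. By (5) and Bernoulli's inequality, $F_j\ge12F_{j-1}$. Call the period in which the $j$-th block is built *round $j$*. Let $\mu_j$ be the largest value of at most $m$ elements from rounds $1,\dots,j$, with $\mu_0=0$.

Consider any moment of round $j$, possibly its end. Let $B$ be the block built so far, and put $\mu=\mu_{j-1}$ and $F=\max\{F_{j-1},f(B)\}$. There is a set $L'$ of fewer than $m$ elements from earlier rounds over which every element of those rounds has gain at most $\mu/m$. Otherwise, $m$ successive additions would produce a value above $\mu$.

Put $L=L'\cup B$. By Lemma 6(b), $f(L)\le2(\mu+F)$. Every arrived element has gain at most $(\mu+24F)/m$ over some subset of $L$:

- for an element of an earlier round, use $L'$;
- for an element rejected in this round, use the block at its arrival;
- for an element accepted in this round, use $B$.

Since $(1+\kappa)^{2m}\le2$, Lemma 6(a) gives $\Delta_f(e|L)\le(3\mu+49F)/m$ for every arrived $e$. By monotonicity and Definition 2, every set $T$ of arrived elements satisfies

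$$f(T)\le2(\mu+F)+\frac{5|T|}{4m}(3\mu+49F)\le\max\Big\{1,\frac{|T|}{m}\Big\}(6\mu+64F). \tag{10}$$

At the end of round $j$, this gives $\mu_j\le6\mu_{j-1}+64F_j$, and hence $\mu_j\le128F_j$ by induction. At timestamp $t$, apply (10) in round $J+1$, where $F\le f(S_t)$. We obtain $\mathrm{OPT}\le832\,(k/m)f(S_t)$. Finally, $k/m\le\max\{2,8\kappa k\}$. □

**Corollary 2.** *For $k\ge2$ and known $\gamma\in(0,1]$, the optimal online ratio for monotone $\gamma$-weakly submodular functions is*

$$\Theta\Big(\frac{\gamma}{\gamma+(1-\gamma)k}\Big),$$

*with absolute constants. One oracle per element suffices. Randomization, additional oracles and bounded buffers improve the ratio by at most a constant factor.*

*Proof.* The displayed fraction equals $1/(1+\kappa k)$, so Theorem 5 gives the algorithm. For $\gamma<1$, the impossibility follows from Lemma 1, Theorem 1 and (1). For $\gamma=1$ it is trivial. □

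## 7 Conclusion

The memory and oracle costs of ONLINEADAPTIVE carry over to weakly submodular functions, but a constant competitive ratio survives only when $(1-\gamma)/\gamma=O(1/k)$. The obstruction already occurs for variance reduction. For that objective we found the exact limiting ratio with a buffer, and the exact leading constant online when $\kappa$ is bounded and $\kappa k$ grows. We have not determined the limiting online ratio for fixed $\lambda$, which Theorem 2 places strictly below $1/\rho(\lambda)$. It also remains open whether a prescribed kernel, such as the Gaussian kernel in low dimension, permits better ratios.

## References

[Agarwal and Sharathkumar, 2010] P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. In *SODA*, 2010.

[Badanidiyuru *et al.*, 2014] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

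[Buchbinder *et al.*, 2015] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. In *SODA*, 2015.

[Chan *et al.*, 2018] T.-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal. *ACM Transactions on Algorithms*, 14(4), 2018.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[Elenberg *et al.*, 2017] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi. Streaming weak submodularity: Interpreting neural networks on the fly. In *NIPS*, 2017.

[Feldman *et al.*, 2020] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

[Harshaw *et al.*, 2019] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

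[Kazemi *et al.*, 2019] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. In *ICML*, 2019.

[Kuhnle, 2021] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, 2021.

[Thiery and Ward, 2022] T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. In *COLT*, 2022.

[Yang and Zheng, 2024] Z. Yang and J. Zheng. Online submodular maximization via adaptive thresholds. In *IJCAI*, 2024.
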